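\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fix}{\mathit{fix}}
\newcommand{\conv}{=_{\mathit{fix}\beta}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HU}{\mathcal{H}}
\newcommand{\HB}{\mathcal{B}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\gd}[1]{\langle #1\rangle}
\newcommand{\foc}[1]{\xrightarrow{#1}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\,{\scriptstyle #3}}

\begin{document}
\title{A Short Soundness Proof for\\ Coinductive Uniform Proofs of Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The coinductive uniform proofs of Komendantskaya and Li allow a formula to be
assumed in its own proof once a program clause has been applied. We give a short,
self-contained proof of their soundness theorem. Suppose that the program clauses
and the goal are Horn clauses with guarded atoms, over a first-order signature with
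non-empty Herbrand universe. If the goal is provable, then it holds in the greatest
Herbrand model over finite and infinite trees.
We add the goal to the program and observe that the greatest model of the extended
program is a fixed point for the original one. No invariant is constructed and the
model is not approximated. The argument also shows that adding the goal leaves the
greatest model unchanged, and it places no guardedness condition on the terms that
instantiate quantifiers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Horn clauses can describe infinite data. For instance, with $[\_\,|\,\_]$ as the
stream constructor, the clause
\begin{equation}\label{eq:from}
\forall x\,y\ \bigl(\mathit{from}\ (s\,x)\ y\ \supset\ \mathit{from}\ x\ [x\,|\,y]\bigr)
\end{equation}
relates $x$ to the stream $x,\ s\,x,\ s\,(s\,x),\ldots$\ Let $\mathit{fr}\,x$ be a
fixed-point term for this stream. The formula
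\begin{equation}\label{eq:goal}
\forall x\ \bigl(\mathit{from}\ x\ (\mathit{fr}\,x)\bigr)
\end{equation}
has no finite proof by resolution, but it has a circular one: unfold
$\mathit{fr}\,x$, apply (\ref{eq:from}), and close the remaining goal with
(\ref{eq:goal}) itself, taken at $s\,x$.

Komendantskaya and Li~\cite{KL19} formalised such arguments by extending the uniform
proofs of Miller et al.~\cite{MNPS91} with a coinduction rule. Their main theorem
says that a Horn clause $H$, proved in this way from a program $P$ using guarded
atoms, holds in the greatest Herbrand model $\M_P$ of $P$.

The earlier proofs of this theorem and its relatives follow two routes. The proof
in~\cite{KL19} builds an explicit post-fixed point. It records the substitution made
at each use of the coinductive hypothesis, composes these substitutions along all
finite words, and verifies the resulting set by a case analysis with an inner
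induction. The second route follows the descending chain of approximations to $\M_P$.
Farka, Komendantskaya and Hammond~\cite{FKH16} take it for finite terms and restricted
clauses. Basold, Komendantskaya and Li~\cite{BKL19}, who give a coalgebraic account of
soundness, take it by way of a logic with the later modality.

Neither construction is needed. Let $\T_P$ and $\T_H$ be the immediate consequence
operators of $P$ and $H$. A coinductive proof of $H$ consists of one application of a
clause of $P$, whose body is derived by ordinary reasoning from $P$, $H$ and the
premises of $H$. So $\T_H(I)\subseteq\T_P(I)$ in every model $I$ of $P\cup\{H\}$.
Now take for $I$ the \emph{greatest fixed point of the extended program}. Then
\[
I\ =\ \T_P(I)\cup\T_H(I)\ =\ \T_P(I),
\]
so $I\subseteq\M_P$. The opposite inclusion holds because adding a clause can only
enlarge the greatest fixed point. Hence $\M_P=I$, which is a model of $H$.

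This is all the coinductive reasoning in the paper. Throughout, the signature is
first-order with non-empty Herbrand universe, and $H$ and the clauses of $P$ are Horn
clauses with guarded atoms. In this setting we obtain the following.
\begin{itemize}
\item The soundness theorem \cite[Theorem~1]{KL19} follows from two short lemmas,
both proved here. The only outside results used are the Church--Rosser and
Knaster--Tarski theorems.
\item The atoms that arise inside the proof need not be guarded.
\item The equality $\M_{P\cup\{H\}}=\M_P$ comes with the same argument. It implies
the conservativity theorem \cite[Theorem~2]{KL19}, without that theorem's hypothesis
on clause bodies.
\end{itemize}

Section~\ref{sec:backgr} fixes the syntax and Section~\ref{sec:cup} recalls the
calculus. Section~\ref{sec:sound} contains the proof. Section~\ref{sec:rw} discusses
its scope and related work.

\section{Preliminaries, Fixed-point Terms}\label{sec:backgr}

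The definitions in this section and the next come from~\cite{KL19}. Fix a first-order
signature $\Sigma$. It has \emph{function symbols} of types
$\iota\to\cdots\to\iota$, including constants of type $\iota$, and \emph{predicates}
of types $\iota\to\cdots\to\iota\to o$. \emph{Terms} are simply typed
$\lambda$-terms with the additional construct $\fix\,\lambda x.M$. The relation
$\conv$ is the congruence generated by $\beta$-conversion and the equation
\[
\fix\,\lambda x.M\ =\ M[x:=\fix\,\lambda x.M].
\]
A \emph{first-order term} is a term of type $\iota$ built by application from function
symbols and variables of type $\iota$. An \emph{atom} is $p\,N_1\ldots N_k$, where $p$
is a $k$-ary predicate and the $N_i$ are any terms of type $\iota$. A
\emph{substitution} $\theta$ replaces variables of type $\iota$ by terms of type
$\iota$, avoiding capture.

\begin{definition}[Guarded terms and atoms]
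A \emph{guarded fixed-point term} is a term
\[
F\ =\ \fix\,\lambda z.\,\lambda y_1\ldots y_m.\
f\,L_1\ldots L_k\,(z\,N_1\ldots N_m)\,L_{k+1}\ldots L_r ,
\]
where $f$ is a function symbol of arity $r+1$ and the $L_i,N_j$ are first-order terms
not containing $z$. A \emph{guarded full term} is a first-order term or a term
$F\,M_1\ldots M_m$ with first-order $M_i$. An atom is \emph{guarded} if it is
$\conv$-equivalent to an atom whose arguments are guarded full terms.
\end{definition}

In \cite{KL19} the variables of the $L_i,N_j$ must also be exactly $y_1,\ldots,y_m$.
We do not need this condition. Writing primes for the substitution
$[\bar y:=\bar M]$, we have the unfolding
\begin{equation}\label{eq:unfold}
F\,\bar M\ \conv\ f\,L_1'\ldots L_k'\,(F\,N_1'\ldots N_m')\,L_{k+1}'\ldots L_r' ,
\end{equation}
in which the primed terms are again first-order.

\begin{example}
The term $\mathit{fr}=\fix\,\lambda z.\lambda y.\,[y\,|\,z\,(s\,y)]$ is guarded, and
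(\ref{eq:unfold}) reads $\mathit{fr}\,x\conv[x\,|\,\mathit{fr}\,(s\,x)]$.
\end{example}

\section{Coinductive Uniform Proofs}\label{sec:cup}

An \emph{$H$-formula}, or \emph{clause}, is a closed formula
\begin{equation}\label{eq:H}
H\ =\ \forall x_1\ldots x_m\ (A_1\land\cdots\land A_n\supset A)\qquad(m,n\geq0)
\end{equation}
with variables of type $\iota$ and guarded atoms. For $n=0$ it is $\forall\bar x\,A$.
A \emph{logic program} $P$ is a finite set of clauses. Programs of first-order Horn
clauses are a special case.

We work with \emph{co-hohh}, which contains the other three calculi of~\cite{KL19}.
Figure~\ref{fig:rules} lists those of its rules that can occur in a proof of
$P\looparrowright H$. The others require a goal or a selected formula of a shape that
never arises in such a proof. We treat eigenvariables as fresh free variables, and so
omit the signature from sequents. We let $N$ be any term of type $\iota$, which can
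only enlarge the set of proofs. A proof is \emph{ordinary} if it uses only the first
six rules.

\begin{figure}[t]
\small
\begin{gather*}
\rl{\Gamma\foc{D}C\qquad D\in\Gamma}{\Gamma\longrightarrow C}{\textsc{decide}}
\qquad
\rl{C'\conv C}{\Gamma\foc{C'}C}{\textsc{initial}}
\qquad
\rl{\Gamma\longrightarrow G_1\qquad\Gamma\longrightarrow G_2}
   {\Gamma\longrightarrow G_1\land G_2}{\land R}
\\[5pt]
\rl{\Gamma\foc{D_i}C}{\Gamma\foc{D_1\land D_2}C}{\land L}
\qquad
\rl{\Gamma\foc{D}C\qquad\Gamma\longrightarrow G}{\Gamma\foc{G\supset D}C}{\supset L}
\qquad
\rl{\Gamma\foc{D[y:=N]}C}{\Gamma\foc{\forall y\,D}C}{\forall L}
\\[14pt]
\rl{P,H\longrightarrow\gd{H}}{P\looparrowright H}{\textsc{co-fix}}
\qquad
\rl{\Gamma\longrightarrow\gd{M}\quad x\text{ fresh}}
   {\Gamma\longrightarrow\gd{\forall x\,M}}{\forall R\gd{}}
\qquad
\rl{\Gamma,M_1\longrightarrow\gd{M_2}}
   {\Gamma\longrightarrow\gd{M_1\supset M_2}}{\supset R\gd{}}
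\\[5pt]
\rl{\Gamma\foc{D}\gd{C}\qquad D\in P}{\Gamma\longrightarrow\gd{C}}{\textsc{decide}\gd{}}
\qquad
\rl{C'\conv C}{\Gamma\foc{C'}\gd{C}}{\textsc{initial}\gd{}}
\\[5pt]
\rl{\Gamma\foc{D}C\qquad\Gamma\longrightarrow G}
   {\Gamma\foc{G\supset D}\gd{C}}{\supset L\gd{}}
\qquad
\rl{\Gamma\foc{D[y:=N]}\gd{C}}{\Gamma\foc{\forall y\,D}\gd{C}}{\forall L\gd{}}
\end{gather*}
\caption{\textbf{Ordinary rules (first two rows) and coinductive rules.} $C$ and $C'$
are atoms. The rule $\textsc{decide}\gd{}$ selects from the original program $P$ only.}
\label{fig:rules}
\end{figure}

Let $H$ be as in (\ref{eq:H}), with its bound variables named after the eigenvariables
of the proof. Put
\[
\Gamma\ =\ P\cup\{H,\ A_1\land\cdots\land A_n\},
\]
omitting the conjunction if $n=0$. Read from the root, a proof of $P\looparrowright H$
must apply \textsc{co-fix}, then $\forall R\gd{}$ $m$ times, and then
$\supset R\gd{}$ if $n>0$. This reaches $\Gamma\longrightarrow\gd{A}$. Next,
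$\textsc{decide}\gd{}$ selects a clause of $P$ and $\forall L\gd{}$ instantiates its
variables. Finally comes either $\textsc{initial}\gd{}$, or $\supset L\gd{}$ with its
left premise closed by \textsc{initial}. The proof therefore supplies the following.
\begin{quote}
$(\ast)$\quad There are a clause $\forall\bar y\,(B_1\land\cdots\land B_k\supset B)$
\emph{of $P$} and a substitution $\theta$ such that $B\theta\conv A$ and, if $k>0$,
the sequent $\Gamma\longrightarrow B_1\theta\land\cdots\land B_k\theta$ has an
ordinary proof.
\end{quote}

\section{Soundness of Coinductive Uniform Proofs for Logic Programs}\label{sec:sound}

Let $\HU$ be the set of finite and infinite ground trees over the function symbols of
$\Sigma$. Let $\HB$ be the set of trees $p(t_1,\ldots,t_k)$, with $p$ a $k$-ary
predicate and $t_i\in\HU$. As is customary~\cite{Llo87}, we assume
$\HU\neq\emptyset$.\footnote{One function symbol of any arity suffices. The convention
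is tacit in~\cite{KL19}, and it is needed there too. Without it, $\forall x\,p$ has no
ground instance, yet $p$ follows from it by taking $x:=\fix\,\lambda z.z$.}
A \emph{valuation} $\sigma$ maps the variables of type $\iota$ to $\HU$. For a tree
$t$ with variables, $t\sigma$ is obtained by replacing each variable $y$ by
$\sigma(y)$.

Every guarded atom $B$ has a tree $B^T$. Suppose first that the arguments of $B$ are
guarded full terms. Let $B^{(0)}=B$, and obtain $B^{(d+1)}$ from $B^{(d)}$ by unfolding
each subterm $F\,\bar M$ once, using (\ref{eq:unfold}). Then $B^{(d)}\conv B$, and
$B^{(d)}$ is first-order except for subterms $F\,\bar M$ at depth $d+1$, the root
having depth $0$. Later unfoldings alter only these subterms. So exactly one tree $B^T$
agrees with $B^{(d)}$ down to depth $d$ for every $d$. This is the limit of snapshots
used in~\cite{KL19}. For any other guarded atom, choose an equivalent atom of this
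form and take its tree. Lemma~\ref{lem:trees} shows that $B^T\sigma$ does not depend on
the choice.

The first lemma assigns a tree to \emph{every} term of type $\iota$, guarded or not.
This spares us from tracking guardedness through a proof.

\begin{lemma}[Terms as trees]\label{lem:trees}
For each valuation $\sigma$ there is a map $N\mapsto|N|$ from terms of type $\iota$ to
$\HU$ with the following properties, where
$\sem{p\,N_1\ldots N_k}=p(|N_1|,\ldots,|N_k|)$.
\begin{enumerate}
\item[(a)] If $C\conv C'$ are atoms, then $\sem{C}=\sem{C'}$.
\item[(b)] If $B$ is a guarded atom and $\theta$ a substitution, then
$\sem{B\theta}=B^T\sigma_\theta$, where $\sigma_\theta(y)=|y\theta|$. Moreover
$\sem{B}=B^T\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Erase types and read $\fix$ as Curry's combinator $\mathsf Y$. Since
$\mathsf Y(\lambda x.M)=_\beta M[x:=\mathsf Y(\lambda x.M)]$, terms related by $\conv$
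become $\beta$-convertible. By the Church--Rosser theorem~\cite{Bar84},
$\beta$-convertible terms have a common reduct. A term headed by a constant or a
variable reduces only within its arguments. Hence, for constants or variables $h,h'$,
\begin{equation}\label{eq:cr}
h\,N_1\ldots N_k=_\beta h'\,N_1'\ldots N_l'
\quad\text{implies}\quad h=h',\ \ k=l,\ \ N_i=_\beta N_i'\ \text{ for all }i.
\end{equation}
Fix $t_0\in\HU$ and put, for untyped $N$,
\[
|N|=\begin{cases}
f(|N_1|,\ldots,|N_k|) &\text{if $N=_\beta f\,N_1\ldots N_k$, $f$ a $k$-ary function symbol},\\
\sigma(y) &\text{if $N=_\beta y$, a variable of type $\iota$},\\
t_0 &\text{otherwise}.
\end{cases}
\]
By (\ref{eq:cr}), the $\beta$-class of $N$ determines the case, the symbol $f$ or $y$,
and the classes of the $N_i$. So these equations define the label of each node of
$|N|$ by recursion on its depth, and $|N|$ depends only on the class of $N$. Applying
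(\ref{eq:cr}) with predicates for $h,h'$ gives (a).

For (b), conversion is preserved by substitution, so (a) gives
$\sem{B\theta}=\sem{B^{(d)}\theta}$ for every $d$. By the first case of the
definition, $\sem{B^{(d)}\theta}$ arises from $B^{(d)}$ by replacing each variable leaf
$y$ by $|y\theta|$ and each subterm $F\,\bar M$ by some tree. Those subterms lie at
depth $d+1$. So $\sem{B\theta}$ and $B^T\sigma_\theta$ agree down to every depth $d$,
and are equal. For the identity substitution, $\sigma_\theta=\sigma$.\qed
\end{proof}

The \emph{tree-form ground instances} of the clause (\ref{eq:H}) are the implications
$A_1^T\sigma\land\cdots\land A_n^T\sigma\supset A^T\sigma$, for valuations $\sigma$.
For $I\subseteq\HB$, let $\T_H(I)$ be the set of heads of those instances whose body
atoms all lie in $I$, and put
\[
\T_P(I)=\bigcup_{K\in P}\T_K(I).
\]
The set $I$ is a \emph{model} of $P$ if $\T_P(I)\subseteq I$. The operator $\T_P$ is
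monotone. By the Knaster--Tarski theorem~\cite{Tar55}, it has a greatest fixed point
$\M_P$, and $\M_P$ contains every $I$ with $I\subseteq\T_P(I)$. We call $\M_P$ the
\emph{coinductive model} of $P$.

The second lemma uses only the truth-preservation of the ordinary rules.

\begin{lemma}[One step]\label{lem:step}
If $P\looparrowright H$ has a proof and $I$ is a model of $P\cup\{H\}$, then
$\T_H(I)\subseteq\T_P(I)$.
\end{lemma}

\begin{proof}
Write $H$ as in (\ref{eq:H}), and let $\sigma$ be a valuation with $A_i^T\sigma\in I$
for all $i$. We must show that $A^T\sigma\in\T_P(I)$. Take the map $\sem{\cdot}$ that
Lemma~\ref{lem:trees} provides for $\sigma$. Call an atom $C$ \emph{true} if
$\sem{C}\in I$. Give $\land$ and $\supset$ their usual meaning, and call
$\forall y\,D$ true if $D[y:=N]$ is true for all terms $N$ of type $\iota$.

Every member of $\Gamma$ is true. Indeed, by Lemma~\ref{lem:trees}(b), $\sem{\cdot}$
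sends each substitution instance of a clause to a tree-form ground instance of that
clause. As $I$ is a model, the clauses of $P\cup\{H\}$ are true. The $A_i$ are true
because $\sem{A_i}=A_i^T\sigma\in I$.

Now induct on ordinary proofs, none of whose rules changes $\Gamma$. If
$\Gamma\longrightarrow G$ is proved, then $G$ is true; and if $\Gamma\foc{D}C$ is
proved and $D$ is true, then $C$ is true. The case \textsc{initial} is
Lemma~\ref{lem:trees}(a). The case \textsc{decide} holds because the members of
$\Gamma$ are true. The cases $\land R$, $\land L$, $\supset L$ and $\forall L$ are
immediate from the definition of truth.

Take the clause of $P$ and the substitution $\theta$ from $(\ast)$. Each $B_j\theta$ is
true, that is, $B_j^T\sigma_\theta=\sem{B_j\theta}\in I$. Therefore $\T_P(I)$ contains
\[
B^T\sigma_\theta=\sem{B\theta}=\sem{A}=A^T\sigma. \tag*{\qed}
\]
\end{proof}

\begin{theorem}[Soundness of \textit{co-hohh} proofs]\label{thm:sound}
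Let $\Sigma$ be a first-order signature with $\HU\neq\emptyset$. Let $P$ be a logic
program and $H$ an $H$-formula over $\Sigma$, both with guarded atoms. If
$P\looparrowright H$ has a proof in co-hohh, then $\M_{P\cup\{H\}}=\M_P$. In
particular, for every tree-form ground instance
$A_1'\land\cdots\land A_n'\supset A'$ of $H$, if $A_1',\ldots,A_n'\in\M_P$ then
$A'\in\M_P$.
\end{theorem}

\begin{proof}
Let $I=\M_{P\cup\{H\}}$. Being a fixed point, $I$ is a model of $P\cup\{H\}$. By
Lemma~\ref{lem:step},
\[
I=\T_P(I)\cup\T_H(I)=\T_P(I),
\]
so $I\subseteq\M_P$. Conversely,
$\M_P=\T_P(\M_P)\subseteq\T_{P\cup\{H\}}(\M_P)$, so $\M_P\subseteq I$. Thus $\M_P=I$.
The last assertion says that $\T_H(\M_P)\subseteq\M_P$, and this holds because $I$ is a
model of $H$.\qed
\end{proof}

The last assertion is \cite[Theorem~1]{KL19}, where all atoms in the proof are
additionally assumed to be guarded. Since $P\cup\{H\}$ is again a program,
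Theorem~\ref{thm:sound} can be iterated: a clause proved from $P\cup\{H\}$ also holds
in $\M_P$. The second theorem of~\cite{KL19} follows as well.

\begin{theorem}[Conservative model extension]\label{thm:cons}
Under the hypotheses of Theorem~\ref{thm:sound}, let $Q$ be a finite set of closed
instances $(A_1\land\cdots\land A_n\supset A)\theta$ of $H$ with guarded atoms. Then
$\M_{P\cup Q}=\M_P$.
\end{theorem}

\begin{proof}
For such a $\theta$, an atom $C$ of $H$ and a valuation $\sigma$, the two equations of
Lemma~\ref{lem:trees}(b) give $(C\theta)^T\sigma=\sem{C\theta}=C^T\sigma_\theta$.
Hence $\T_P(I)\subseteq\T_{P\cup Q}(I)\subseteq\T_{P\cup\{H\}}(I)$ for all $I$. So
$\M_P\subseteq\M_{P\cup Q}\subseteq\M_{P\cup\{H\}}=\M_P$.\qed
\end{proof}

\section{Conclusions, Discussion and Related Work}\label{sec:rw}

The proof uses the guard $\gd{\cdot}$ in one place: the clause in $(\ast)$ belongs to
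$P$. How often the coinductive hypothesis is used, and at which terms, never has to be
examined. These uses are what the post-fixed point of~\cite{KL19} keeps track of. Here
they are valid from the outset, because $H$ is a clause of the program whose model we
work in. The case distinction in Lemma~\ref{lem:trees} is classical, and we make no
claim to the constructivity sought in~\cite{KL19,BKL19}.

The Horn form of $H$ makes $\T_H$ monotone, and it cannot simply be dropped. The full
calculus also admits coinductive goals with nested implications. Take
$P=\{q\supset r\}$ and the goal $(r\supset q)\supset r$. Assume $r\supset q$ and reduce
$\gd{r}$ to $q$ by the program clause. The assumption reduces $q$ to $r$, and the
coinductive hypothesis reduces $r$ to $r\supset q$, which follows from the assumption.
So the goal is provable. Yet $\M_P=\emptyset$, where the goal is false under the usual
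reading of $\supset$.

The closest earlier argument, and the shortest we know, is \cite[Lemma~4]{FKH16}. It
shows that a Horn formula valid at one stage of the chain
$\HB\supseteq\T_P(\HB)\supseteq\cdots$ is valid at the next, and
Lemma~\ref{lem:step} is the analogue of that step. That paper treats finite terms and
clauses whose body variables all occur in the head, and uses the latter restriction to
make the chain converge at $\omega$. Carrying the argument over to the present setting
needs an interpretation of terms as in Lemma~\ref{lem:trees}, an induction along the
chain, and either a compactness argument or transfinite stages. We apply
Lemma~\ref{lem:step} once, to a set that the Knaster--Tarski theorem already provides.
The modal semantics of~\cite{BKL19} also rests on the descending chain. It has the
separate merit of interpreting a full first-order logic with recursion.

Whether a proved lemma may be added to a program without changing its greatest model
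has been studied before~\cite{FKH16,KL19,BKL19}, and we claim no priority for
statements of this kind. Our contribution is the order of the argument.
In~\cite{KL19} conservativity is deduced from soundness, whereas here it is proved
directly and soundness is read off from it.

The remaining ingredients are standard. The tree $|N|$ is essentially the B\"ohm tree of
$N$~\cite{Bar84}, with a default tree put in place of undefined or ill-formed parts.
A fixed point of $\T_P$ is a supported model in the sense of Apt, Blair and
Walker~\cite{ABW88}, and our proof shows that every supported model of $P\cup\{H\}$ is
already supported by $P$. Enlarging an operator without changing its greatest fixed
point is also a theme of coinduction up-to; see Pous~\cite{Pou16} and the tower
induction of Sch\"afer and Smolka~\cite{SS17}.

\end{document}
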